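\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\cx}{\le_{\mathrm{cx}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hC}{\hat\theta^{\mathrm C}}
\newcommand{\hM}{\hat\theta^{\mathrm M}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\title{A Transport Form of the Gaussian Correlation Inequality\\ and the Risk of Conditional Thresholding\\ in Correlated Normal Mean Estimation}
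\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a transport form of the Gaussian correlation inequality and use it to carry risk bounds for thresholding rules from independent to arbitrarily correlated normal means. The inequality states that the mean squared distance from a standard Gaussian vector to an intersection of origin-symmetric closed convex sets is at most the sum of its mean squared distances to the individual sets. It follows from a coupling theorem. The same coupling extends Royen's inequality, on logarithmic average, to sets shifted by a common Gaussian vector.

For regression with standard Gaussian noise and any design with $d$ unit columns, we deduce a bound on the prediction risk of the lasso at any fixed tuning, averaged over the signs of the coefficients. The bound is the risk of soft thresholding in the orthogonal model, with each squared bias multiplied by the variance inflation factor of its column. Under full column rank, soft thresholding of least squares obeys the reverse inequality when effects are measured in its own standard errors. The maximal sign-averaged risk of the lasso on any support is therefore no larger than that of soft-thresholded least squares. At each signal the ratio of sign-averaged risks is at most $4$, and at most $1+O(1/\lambda)$ when all thresholds exceed $\lambda$. Without sign averaging the ratio can be of order $d/\log d$. For full-rank designs and independent priors with finite variances, the upper bound extends to all rules with a nondecreasing amount of shrinkage of at most linear growth, through a separable convex penalty that depends on the design and the priors.
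\end{abstract}

\section{Introduction}

The risk of shrinkage and thresholding is well understood when the observations are independent. Following James and Stein \cite{JS}, Donoho and Johnstone \cite{DJ} reduced the study of coordinatewise rules to a scalar risk function, from which sharp oracle inequalities and minimax constants can be read off. Under correlation a scalar rule can be used in two ways. One can apply it to each coordinate of the maximum likelihood estimator (MLE), as in \cite{JoS}. One can also apply it to the conditional maximum likelihood estimator (CMLE) of each coordinate given the others, and solve for a fixed point. For soft thresholding, the second construction is the lasso \cite{Tib}.

Jiang \cite{Jiang} studies both constructions for a family of rules that runs from linear shrinkage to soft thresholding. That paper gives an asymptotic equivalence result for vanishing conditional coupling, reports simulations in favor of the conditional construction, and leaves dominance open. The difficulty is that the risk of the conditional construction has no known scalar description. Oracle inequalities for fixed designs \cite{BRT,DHL,BLT,Bel,OvG} are expressed through restricted eigenvalue or compatibility quantities, and they do not reduce to the scalar risk function for orthogonal designs. The same holds for the random-sign analysis of incoherent designs in \cite{CP}. Precise descriptions are known for large random designs \cite{BM,CMW}.

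This paper shows that the scalar risk function controls both constructions for every correlation structure, one from above and the other from below. The upper bound requires a new Gaussian inequality. With no signal, the loss of the lasso is the squared distance from the noise to an intersection of symmetric slabs. The inequality of \v{S}id\'ak \cite{Sid} and Khatri \cite{Kha}, extended by Royen \cite{Roy} to all symmetric convex sets, says that orthogonal slabs minimize the probability that this distance is zero. We show that they also maximize its mean square, and we prove this in the generality of Royen's theorem.

\paragraph*{Contributions and Organization}
Section~\ref{sec:model} fixes the model and the two constructions. The results then come in four parts.
First, we prove the coupling theorem and the Gaussian inequalities that follow from it (Section~\ref{sec:gci}).
Second, we bound the sign-averaged risk of the lasso for every design, signal and fixed tuning, with equality for orthogonal designs (Section~\ref{sec:upper}).
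Third, for designs of full column rank, we compare the two constructions in sign-averaged risk and show that the averaging cannot be dropped (Sections~\ref{sec:lower}--\ref{sec:signs}).
Fourth, we transfer general shrinkage rules to full-rank regression under independent priors (Section~\ref{sec:general}).
Section~\ref{sec:disc} lists what remains open. The proofs are in the Supplement at the end of the paper.

\section{Canonical and Correlated Normal Mean Models}\label{sec:model}

\subsection{Scalar rules and their inflated risk}

Let $N$ be standard normal. A \emph{rule} is a Borel function $\eta:\R\to\R$ of at most linear growth, and $\psi(x)=x-\eta(x)$ is its \emph{amount of shrinkage}. Define
\[
V_\eta(a)=\Var\eta(a+N),\qquad B_\eta(a)=\E\psi(a+N),\qquad
\cR_\eta(a,v)=V_\eta(a)+vB_\eta(a)^2 .
\]
Thus $\cR_\eta(a,1)$ is the quadratic risk in the canonical model, and $v$ inflates only the squared bias. We use the convention $\infty\cdot0=0$.

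The power thresholding rules of \cite{Jiang} are $\mathcal P_{t,c}(x)=(1-t|x|^{-c})_+\,x$ with $t\ge0$. For $0\le c\le1$, both $\eta$ and $\psi$ are nondecreasing. Soft thresholding at $\lambda\in[0,\infty)$ is $\eta_\lambda=\mathcal P_{\lambda,1}$, and we write $\psi_\lambda,V_\lambda,B_\lambda,\cR_\lambda$ for it. Then $V_\lambda\le1$, $|B_\lambda|\le\lambda$, and
\[
r_0(\lambda):=V_\lambda(0)=\E(|N|-\lambda)_+^2\le e^{-\lambda^2/2}.
\]

\subsection{The correlated model and the two constructions}

\paragraph*{Model setup}
We observe
\[
y=X\theta+\eps,\qquad \eps\sim N(0,I_n),
\]
where $X\in\R^{n\times d}$ is fixed and has columns $x_1,\ldots,x_d$ of unit length. The \emph{variance inflation factor} of column $i$ is
\[
v_i=\dist\bigl(x_i,\operatorname{span}\{x_j:j\ne i\}\bigr)^{-2}\in[1,\infty].
\]
If $X$ has full column rank, put $\Omega=X^\top X$ and $\Sigma=\Omega^{-1}$. The MLE is then $Z\sim N(\theta,\Sigma)$, and $v_i=\Sigma_{ii}$. Every normal mean model with a known positive definite covariance has this form after a rescaling of coordinates.

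The risk and the \emph{sign-averaged risk} are
\[
R(\hat\theta,\theta)=\E_\theta\|X(\hat\theta-\theta)\|^2,\qquad
\bar R(\hat\theta,\theta)=2^{-d}\sum_{s\in\{\pm1\}^d}R(\hat\theta,s\circ\theta),
\]
where $\circ$ is the entrywise product. Bounds on $\bar R$ integrate to bounds on the Bayes risk under any prior that is invariant under sign changes. This includes the spike-and-slab priors simulated in \cite{Jiang}.

\paragraph*{MLE-based construction}
For full column rank and rules $\eta_1,\ldots,\eta_d$, set
\[
\hM_{\eta,i}=\sqrt{v_i}\,\eta_i\bigl(Z_i/\sqrt{v_i}\bigr).
\]
We write $\hM_\lambda$ when $\eta_i=\eta_{\lambda_i}$. The rules may depend on $i$, so unstandardized thresholds are also covered.

\paragraph*{CMLE-based construction}
The MLE of $\theta_i$ given $\theta_{-i}=b_{-i}$ is $b_i+\ip{x_i}{y-Xb}$. Suppose $\eta_i$ is the proximal map of a closed proper convex function $\rho_i$, as is the case for $\mathcal P_{t,c}$ with $0\le c\le1$. The fixed-point equations $b_i=\eta_i(b_i+\ip{x_i}{y-Xb})$ are then the optimality conditions of
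\begin{equation}\label{eq:pls}
\min_{b\in\R^d}\ \tfrac12\|y-Xb\|^2+\sum_{i=1}^d\rho_i(b_i).
\end{equation}
We write $\hC_\rho$ for a solution, and $\hC_\lambda$ for the lasso, where $\rho_i(b)=\lambda_i|b|$. The fitted vector is unique for every $X$.

\section{A Transport Form of the Gaussian Correlation Inequality}\label{sec:gci}

\subsection{The coupling theorem}

For integrable random vectors, $U\cx U'$ means that $\E f(U)\le\E f(U')$ for all convex Lipschitz $f$. This forces equal means. By monotone approximation it extends to all closed proper convex $f$.

\begin{theorem}[Coupling]\label{thm:coupling}
Let $F_1,\ldots,F_m:\R^n\to\R^n$ be Borel maps such that each $F_j(\eps)$ is square integrable and has mean zero. Then there is a Borel map $F$ with
\[
F(\eps)\cx F_j(\eps)\quad\text{for all }j,\qquad
\E\|\eps-F(\eps)\|^2\le\sum_{j=1}^m\E\|\eps-F_j(\eps)\|^2 .
\]
\end{theorem}

In other words, centered corrections of the noise that enforce separate convex constraints can be merged at no more than their total cost. Let $\gamma$ denote the standard Gaussian measure on $\R^n$.

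\begin{theorem}[Correlation inequalities]\label{thm:gci}
Let $K_1,\ldots,K_m\subset\R^n$ be nonempty closed convex sets with $K_j=-K_j$, and let $K=\bigcap_jK_j$. Then
\begin{equation}\label{eq:dist}
\E\dist^2(\eps,K)\le\sum_{j=1}^m\E\dist^2(\eps,K_j).
\end{equation}
Moreover, for every $s\ge0$,
\begin{equation}\label{eq:shift}
\E\log\gamma(K-\sqrt s\,\eps)\ge\sum_{j=1}^m\E\log\gamma(K_j-\sqrt s\,\eps).
\end{equation}
\end{theorem}

\subsection{Connections with classical inequalities}

\paragraph*{Reduction to Royen's inequality}
The case $s=0$ of \eqref{eq:shift} is Royen's theorem \cite{Roy}. It has also been proved through inverse Brascamp--Lieb inequalities \cite{Mil} and extended to centered sets \cite{NT}. Our proof uses none of these results. To our knowledge, Theorem~\ref{thm:coupling}, inequality \eqref{eq:dist} and the case $s>0$ of \eqref{eq:shift} are new. Both inequalities are equalities when the sets constrain mutually orthogonal components. The expectation in \eqref{eq:dist} is essential, as two nearly parallel lines through the origin show.

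\paragraph*{Comparison with entropy bounds}
Royen's theorem and Talagrand's transport inequality \cite{Tal} give the weaker bound $2\sum_j\log(1/\gamma(K_j))$ in \eqref{eq:dist}. That bound is infinite for proper subspaces. For a slab of large half-width $\lambda$ it is too large by a factor of about $\lambda^2$.

\paragraph*{Method}
We write each $F_j(\eps)$ as a Brownian integral and couple the driving Brownian motions so that all the integrals share one component. This reduces the problem to a matrix inequality, whose dual is a case of Rotfel'd's trace inequality \cite{Rot}. Martingale embeddings of this kind were used for transport and entropy bounds in \cite{EMZ,EM}. The proof of \eqref{eq:shift} uses the variational formula of Bou\'e and Dupuis \cite{BD}, with the optimal drift described in \cite{Leh}, in the martingale form of \cite{EM}.

\paragraph*{Least favorable designs}
Least squares with a norm penalty has the fitted vector $y-\Pi_K(y)$, where $\Pi_K$ is the projection onto the dual feasible set. For a sum of block norms this set is an intersection, so \eqref{eq:dist} gives the following.

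\begin{corollary}\label{cor:null}
Split $X$ into blocks $X_1,\ldots,X_m$, let $h_1,\ldots,h_m$ be norms, and let $\theta=0$. The risk of least squares with penalty $\sum_jh_j(b_j)$ is at most the sum of the risks of the $m$ separate regressions on $X_j$ with penalty $h_j$. Equality holds when the blocks are mutually orthogonal.
\end{corollary}

\section{Risk Theory in the Correlated Model}

\subsection{Upper bound for the CMLE-based construction}\label{sec:upper}

\begin{theorem}[Risk of the lasso]\label{thm:lasso}
For every design with unit columns, every $\lambda\in[0,\infty)^d$ and every $\theta\in\R^d$,
\begin{equation}\label{eq:main}
\bar R(\hC_\lambda,\theta)\le\sum_{i=1}^d\cR_{\lambda_i}(\theta_i,v_i).
\end{equation}
More generally, if $0\le a_i\le|\theta_i|$ and $\delta_i=B_{\lambda_i}(|\theta_i|)-B_{\lambda_i}(a_i)$, then
\begin{equation}\label{eq:maina}
\bar R(\hC_\lambda,\theta)\le\sum_{i=1}^d\bigl\{\cR_{\lambda_i}(a_i,v_i)+2|\theta_i|\delta_i-\delta_i^2\bigr\}.
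\end{equation}
If $X$ has full column rank, $u\in\R^d$ has support $S$, and $q_i=\lambda_i\sgn(u_i)$, then without averaging
\begin{equation}\label{eq:fixed}
R(\hC_\lambda,\theta)\le\|X(u-\theta)\|^2+|S|+\sum_{i\notin S}r_0(\lambda_i)+q^\top\Sigma q .
\end{equation}
\end{theorem}

Inequality \eqref{eq:main} is an equality for orthonormal columns, for all $\theta$ and $\lambda$. For any design of full column rank it also becomes an equality as $\min_i|\theta_i|\to\infty$. Indeed, $\hC_\lambda=Z-\Sigma(\lambda\circ\sgn\theta)$ then holds with probability tending to one, while $\hC_\lambda-Z$ stays bounded.

Choosing each $a_i$ in $\{0,|\theta_i|\}$ gives
\begin{equation}\label{eq:DJ}
\bar R(\hC_\lambda,\theta)\le\sum_{i=1}^d\min\bigl\{r_0(\lambda_i)+\theta_i^2,\ 1+v_i\lambda_i^2\bigr\}.
\end{equation}
For $v_i=1$ this is the bound of Donoho and Johnstone \cite{DJ}. A null coordinate contributes at most its canonical risk, however strongly it is correlated with the others. With $\lambda_i=\sqrt{2\log d}$, the right side is at most $1+\sum_i\min\{\theta_i^2,1+2v_i\log d\}$.

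\subsection{Lower bound for the MLE-based construction}\label{sec:lower}

In the rest of this section $X$ has full column rank, and $C$ is the correlation matrix of $Z$. Note that $(C^{-1})_{ii}=v_i$.

\begin{proposition}\label{prop:lower}
Let $\mu_i=\theta_i/\sqrt{v_i}$ and $B=(B_{\eta_i}(\mu_i))_{i\le d}$. For all rules $\eta_1,\ldots,\eta_d$,
\begin{equation}\label{eq:lower}
R(\hM_\eta,\theta)\ge\sum_{i=1}^dV_{\eta_i}(\mu_i)+B^\top C^{-1}B .
\end{equation}
If the rules are odd, then $\bar R(\hM_\eta,\theta)\ge\sum_i\cR_{\eta_i}(\mu_i,v_i)$. Both inequalities are strict if, for some $i$, $v_i>1$ and $\eta_i$ is not almost everywhere equal to an affine function.
\end{proposition}

\subsection{Comparison of the two constructions}

The same function $\cR$ thus lies above one risk and below the other.

\begin{theorem}[Comparison]\label{thm:compare}
Let $X$ have full column rank and let $\lambda\in[0,\infty)^d$.
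\begin{enumerate}
\item[(a)] Put $\theta^+_i=\sqrt{v_i}\,\theta_i$. Then $\bar R(\hC_\lambda,\theta)\le\bar R(\hM_\lambda,\theta^+)$ for all $\theta$. For every $S\subset\{1,\ldots,d\}$, with suprema over $\theta$ vanishing outside $S$,
\[
\sup_\theta\bar R(\hC_\lambda,\theta)\le\sum_{i\in S}(1+v_i\lambda_i^2)+\sum_{i\notin S}r_0(\lambda_i)\le\sup_\theta\bar R(\hM_\lambda,\theta).
\]
The last inequality is strict if some $i\notin S$ has $v_i>1$ and $\lambda_i>0$.
\item[(b)] For all $\theta$, $\bar R(\hC_\lambda,\theta)\le4\bar R(\hM_\lambda,\theta)$. If $\ell=\min_i\lambda_i\ge1$, the factor $4$ may be replaced by $(1+\ell^{-2})(1-0.4/\ell)^{-2}$.
\item[(c)] Let $\eta_i=\mathcal P_{t_i,c_i}$ with $0<c_i\le1$, and take $\lambda_i=(2t_i)^{1/c_i}$. For all $\theta$, $\bar R(\hC_\lambda,\theta)\le16\bar R(\hM_\eta,\theta)$.
\end{enumerate}
\end{theorem}

\begin{remark}
The first inequality in (a) compares the estimators at different signals, chosen to have equal standardized effects. Parts (b) and (c) compare them at the same signal. Letting $c\downarrow0$ in (c) shows that the best sign-averaged risk of the CMLE-based family with $0\le c\le1$ is at most $16$ times that of the MLE-based family.
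\end{remark}

\subsection{The role of the signs}\label{sec:signs}

For strong signals with fixed signs, \eqref{eq:fixed} and \eqref{eq:lower} show that $q^\top\Sigma q\le q^\top C^{-1}q$ suffices for the lasso to be no worse in the limit. Some such condition, or averaging, is necessary. The next example uses the paired design of Zhang, Wainwright and Jordan \cite{ZWJ}, and the lower bound in (a) follows their idea.

\begin{proposition}\label{prop:example}
Let $d\ge4$ be even, and let $\Omega$ be block diagonal with $2\times2$ blocks having off-diagonal entry $1-1/d$. The following hold for all large $M$.
\begin{enumerate}
\item[(a)] At $\theta=M(e_1-e_2)$, the choice $\lambda_i=2\sqrt{\log d}$ gives $R(\hM_\lambda,\theta)\le5+8\log d$. However, $R(\hC_\rho,\theta)\ge d/100$ for every even closed proper convex penalty common to all coordinates.
\item[(b)] At $\theta=Me_1$, the choice $\lambda_i=\sqrt{2\log d}$ gives $\bar R(\hC_\lambda,\theta)\le3+2\log d$. However, $\bar R(\hM_\eta,\theta)\ge d/100$ for every common odd rule with nondecreasing $\psi$.
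\end{enumerate}
\end{proposition}

Hence neither family dominates the other pointwise, even with oracle choices of a common $(t,c)\in[0,\infty)\times[0,1]$. In sign-averaged risk the conditional construction loses at most a constant factor, and it can gain a factor of order $d/\log d$.

\section{Penalized Regression for General Shrinkage Rules}\label{sec:general}

Under independent priors, \eqref{eq:main} extends beyond soft thresholding if the penalty is calibrated to the design. The priors need not be symmetric.

\begin{theorem}[Transfer of scalar rules]\label{thm:transfer}
Let $X$ have full column rank, and let $\theta_1,\ldots,\theta_d$ be independent, independent of $\eps$, and of finite variance. There are closed proper convex functions $\rho_1,\ldots,\rho_d$, depending only on $X$ and the priors, such that
\[
\E R(\hC_\rho,\theta)\le\sum_{i=1}^d\E\,\cR_{\eta_i}(\theta_i,v_i)
\qquad\text{and}\qquad
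\E R(\hC_\rho,\theta)\le\E R(\hM_\eta,\theta^+)
\]
for all rules $\eta_1,\ldots,\eta_d$ with nondecreasing amounts of shrinkage.
\end{theorem}

One penalty serves for all these rules. They include $\mathcal P_{t,c}$ for $0\le c\le1$, and they include Tweedie's rule when the density of $\theta_i+N$ is log-concave. In the latter case the bound is at most $\sum_iv_i\,\E\Var(\theta_i\mid\theta_i+N)$. For orthonormal columns this is the Bayes risk.

The penalty arises from a projection in convex order. Such projections were studied by Gozlan and Juillet \cite{GJ}, and denoising under distributional constraints by \cite{GTS,JIS}. The limits of convex penalties for large Gaussian designs were described by Celentano and Montanari \cite{CM}. Han and Zhang \cite{HZ} analyze MLE-based empirical Bayes rules under correlation and observe that these can stay above the full Bayes risk.

\section{Discussion}\label{sec:disc}

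In the bounds above, correlation enters the sign-averaged risk only through the bias, and only through variance inflation factors. The scalar variance terms are upper bounds for the conditional construction and lower bounds for the marginal one. No diagonal dominance, eigenvalue bound or asymptotic regime is needed.

The results have several limits. We have not decided whether the factor $4$ in Theorem~\ref{thm:compare}(b) can be replaced by $1$. Tuning parameters are fixed, the noise level is known, and nonconvex rules with $c>1$ are not covered by the upper bounds. The penalty in Theorem~\ref{thm:transfer} requires the priors. When $v_i=\infty$, which is typical for $d>n$, inequality \eqref{eq:maina} gives only the slow-rate term with $a_i=0$. It then does not replace restricted eigenvalue theory.

\appendix
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplement: Proofs}

Throughout, $\preceq$ is the positive semidefinite order and $\|\cdot\|_F$ is the Frobenius norm.

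\section{Proofs for Section~\ref{sec:gci}}

\begin{lemma}\label{lem:matrix}
For any $A_1,\ldots,A_m\in\R^{n\times n}$ there are matrices $D,U_1,\ldots,U_m$ with $\|U_j\|_{\mathrm{op}}\le1$, $D=A_jU_j$ for all $j$, and
\[
\|I-D\|_F^2\le\sum_j\|I-A_j\|_F^2 .
\]
\end{lemma}

\begin{proof}
For $P\succeq0$ let
\[
\varphi(P)=\min_D\bigl\{\|I-D\|_F^2+\tr(PDD^\top)\bigr\}=\tr\bigl(P(I+P)^{-1}\bigr),
\]
the minimizer being $(I+P)^{-1}$. If $P=\sum_jP_j$ with $P_j\succeq0$, then $(I+P)^{-1}\preceq(I+P_j)^{-1}$. Hence
\begin{equation}\label{eq:rot}
\varphi(P)\le\sum_j\varphi(P_j)\le\sum_j\bigl\{\|I-A_j\|_F^2+\tr(P_jA_jA_j^\top)\bigr\}.
\end{equation}
Fix $\kappa>0$ and minimize $\|I-D\|_F^2$ subject to $DD^\top\preceq A_jA_j^\top+\kappa I$ for all $j$. This program is convex, and $D=0$ is strictly feasible. By Lagrange duality its value is
\[
\varphi\Bigl(\sum_jP_j\Bigr)-\sum_j\tr\bigl(P_j(A_jA_j^\top+\kappa I)\bigr)
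\]
for some $P_j\succeq0$. By \eqref{eq:rot} this is at most $\sum_j\|I-A_j\|_F^2$.

Let $D$ be a limit point of the minimizers as $\kappa\downarrow0$. Then $\|D^\top x\|\le\|A_j^\top x\|$ for all $x$. So $A_j^\top x\mapsto D^\top x$ extends to a linear contraction $U_j^\top$, and $D=A_jU_j$.
\end{proof}

Let $W$ be a standard Brownian motion in $\R^n$ on $[0,T]$, with its augmented natural filtration, and let $w:[0,T)\to[1,\infty)$ be continuous. Let $\mathcal H$ be the Hilbert space of predictable $n\times n$ matrix processes $H$ with finite norm $\|H\|_w$, where
\[
\|H\|_w^2=\E\int_0^Tw(t)\|H_t\|_F^2\,dt .
\]
Put $J(H)=W_T-\int_0^TH_t\,dW_t$.

\begin{lemma}\label{lem:brownian}
For $H_1,\ldots,H_m\in\mathcal H$ there is $H\in\mathcal H$ with $J(H)\cx J(H_j)$ for all $j$ and $\|H\|_w^2\le\sum_j\|H_j\|_w^2$.
\end{lemma}

\begin{proof}
\emph{Simple processes.} Take a partition $0=t_0<\cdots<t_L=T$, with increments $\xi_k=W_{t_k}-W_{t_{k-1}}$. Suppose that on $(t_{k-1},t_k]$ we have $I-H_j=a_{jk}(\xi_1,\ldots,\xi_{k-1})$, where $a_{jk}$ is a Borel function with finitely many values and $a_{jL}=I$. Let $(\zeta_k)$ be an independent copy of $\xi=(\xi_k)$.

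We define sequences $(\xi^j_k)_k$ recursively. At step $k$ put $A_{jk}=a_{jk}(\xi^j_1,\ldots,\xi^j_{k-1})$. Apply Lemma~\ref{lem:matrix} to $A_{1k},\ldots,A_{mk}$, fixing one solution for each of the finitely many possible inputs. This yields $D_k$ and $U_{jk}$, which are functions of $(\xi_l,\zeta_l)_{l<k}$. Set
\[
G_{jk}=(I-U_{jk}U_{jk}^\top)^{1/2},\qquad \xi^j_k=U_{jk}\xi_k+G_{jk}\zeta_k .
\]
Given $(\xi_l,\zeta_l)_{l<k}$, the vector $\xi_k^j$ is $N(0,(t_k-t_{k-1})I)$. So $(\xi^j_k)_k$ has the law of $\xi$, and
\[
Y_j:=\sum_kA_{jk}\xi^j_k=\sum_kD_k\xi_k+\sum_kA_{jk}G_{jk}\zeta_k
\]
has the law of $J(H_j)$. Since $\zeta_k$ is centered and independent of $\xi$ and $(\zeta_l)_{l<k}$,
\[
\E[Y_j\mid\xi]=\sum_k\bar D_k\xi_k,\qquad \bar D_k=\E[D_k\mid\xi_1,\ldots,\xi_{k-1}].
\]
The right side does not depend on $j$. It equals $J(H)$ for $H=I-\bar D_k$ on $(t_{k-1},t_k]$. Jensen's inequality gives $J(H)\cx J(H_j)$. It also gives, for $t\in(t_{k-1},t_k]$,
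\[
\E\|H_t\|_F^2\le\E\|I-D_k\|_F^2\le\sum_j\E\|I-A_{jk}\|_F^2=\sum_j\E\|H_{j,t}\|_F^2 .
\]
Multiply by $w(t)$ and integrate.

\emph{General processes.} Simple processes of this form are dense in $\mathcal H$, and finitely many of them can be put on a common partition. Approximate each $H_j$. The resulting processes $H$ are bounded in $\mathcal H$, so a subsequence converges weakly. For convex Lipschitz $f$, the functional $H\mapsto\E f(J(H))$ is convex and norm continuous, hence weakly lower semicontinuous. So is $\|\cdot\|_w^2$. Both conclusions therefore pass to the limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coupling}]
Take $T=1$, $w=1$ and $\eps=W_1$. By It\^o's representation theorem and the centering assumption, $F_j(\eps)=J(H_j)$ with $\|H_j\|_w^2=\E\|\eps-F_j(\eps)\|^2$. Take $H$ from Lemma~\ref{lem:brownian}, set $F(\eps)=\E[J(H)\mid\eps]$, and apply Jensen's inequality.
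\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gci}]
For \eqref{eq:dist}, apply Theorem~\ref{thm:coupling} to the odd maps $F_j=\Pi_{K_j}$. Testing with $\dist(\cdot,K_j)$ shows that $F(\eps)\in K$ almost surely.

For \eqref{eq:shift}, take $T=s+1$ and $w(t)=1/\min(1,T-t)$. For an even convex Lipschitz function $f\ge0$ put
\[
\phi(t,x)=-\log\E e^{-f(x+W_T-W_t)},\qquad\Lambda(f)=\E\phi(s,W_s).
\]
We claim that
\begin{equation}\label{eq:var}
\Lambda(f)=\min_{H\in\mathcal H}\bigl\{\E f(J(H))+\tfrac12\|H\|_w^2\bigr\}.
\end{equation}
For $t<T$ the function $\phi$ is smooth, is even in $x$, has $\|\nabla\phi\|\le\operatorname{Lip}(f)$, and solves $\partial_t\phi+\frac12\Delta\phi=\frac12\|\nabla\phi\|^2$. For a square integrable predictable drift $u$ and $Y_t=W_t-\int_s^tu_\tau\,d\tau$, It\^o's formula gives
\begin{equation}\label{eq:ito}
\E f(Y_T)+\tfrac12\E\int_s^T\|u_t\|^2dt=\Lambda(f)+\tfrac12\E\int_s^T\|u_t-\nabla\phi(t,Y_t)\|^2dt .
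\end{equation}
If $u_t=\int_0^twH\,dW$, then $T-\max(s,\tau)=1/w(\tau)$ and Fubini's theorem yield
\[
Y_T=J(H),\qquad \E\int_s^T\|u_t\|^2dt=\|H\|_w^2 .
\]
This proves ``$\le$'' in \eqref{eq:var}.

For equality, let $Y$ be the strong solution of $dY_t=dW_t-\nabla\phi(t,Y_t)\,dt$ with $Y_s=W_s$, and put $u_t=\nabla\phi(t,Y_t)$. Differentiating the equation for $\phi$ shows that $u$ has no drift, so it is a bounded martingale on $[s,T)$. Its mean is zero because $\nabla\phi(s,\cdot)$ is odd. By martingale representation, $u_t=\int_0^twH\,dW$ for some $H\in\mathcal H$. The last term of \eqref{eq:ito} vanishes, which proves \eqref{eq:var}.

Now \eqref{eq:var} and Lemma~\ref{lem:brownian} give $\Lambda(\sum_jf_j)\le\sum_j\Lambda(f_j)$. Take $f_j=l\dist(\cdot,K_j)$ and let $l\to\infty$. Monotone convergence gives \eqref{eq:shift}.
\end{proof}

\section{Proof of Theorem~\ref{thm:lasso}}

\begin{lemma}[Residual certificate]\label{lem:cert}
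Let $\eta_1,\ldots,\eta_d$ be rules, let $a\in\R^d$, and let $z\in\R^n$ satisfy $\ip{x_i}{z}=B_{\eta_i}(a_i)$ for all $i$. There is $r=r(\eps)$ with
\[
\ip{x_i}{r}\cx\psi_i(a_i+N)\quad\text{for all }i,\qquad
\E\|\eps-r\|^2\le\|z\|^2+\sum_iV_{\eta_i}(a_i).
\]
\end{lemma}

\begin{proof}
Let $N_i=\ip{x_i}{\eps}$ and $F_i(\eps)=\eps-\{\eta_i(a_i+N_i)-\E\eta_i(a_i+N)\}x_i$. This vector is centered, and
\[
\E\|\eps-F_i(\eps)\|^2=V_{\eta_i}(a_i),\qquad \ip{x_i}{F_i(\eps)}=\psi_i(a_i+N_i)-B_{\eta_i}(a_i).
\]
Take $F$ from Theorem~\ref{thm:coupling} and put $r=F(\eps)+z$. The cross term vanishes because $\E F(\eps)=0$.
\end{proof}

Let $K=\{r:|\ip{x_i}{r}|\le\lambda_i\text{ for all }i\}$. By the optimality conditions, the lasso residual is $\hat r=y-X\hC_\lambda=\Pi_K(y)$.

\begin{lemma}\label{lem:rearr}
Let $\theta=s\circ\tau$, where $\tau_i\ge0$ are fixed and the $s_i$ are independent uniform signs. Then $\E[s_i\ip{x_i}{\hat r}]\le B_{\lambda_i}(\tau_i)$.
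\end{lemma}

\begin{proof}
Condition on $s_{-i}$ and on the component of $\eps$ orthogonal to $x_i$. Then $y=y_0+(s_i\tau_i+N)x_i$ with $y_0$ fixed. The function $G(x)=\ip{x_i}{\Pi_K(y_0+xx_i)}$ is nondecreasing, $1$-Lipschitz and bounded by $\lambda_i$ in absolute value. Hence $0\le G'\le1$ and $\int G'\le2\lambda_i$. Also
\[
\E[s_iG(s_i\tau_i+N)]=\frac12\int G'(x)\,\Pp(|x-N|\le\tau_i)\,dx .
\]
The kernel is even and nonincreasing in $|x|$. The integral is therefore largest for $G'=1_{[-\lambda_i,\lambda_i]}$. This corresponds to $G=\psi_{\lambda_i}$ and gives $B_{\lambda_i}(\tau_i)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lasso}]
Put $\Delta=X(\hC_\lambda-\theta)$. We first record a variant of a standard inequality (compare \cite{OH,DHL}). For all $r\in K$ and $u\in\R^d$,
\begin{equation}\label{eq:basic}
\|\Delta\|^2\le\|X(u-\theta)\|^2+\|\eps-r\|^2+2\ip{\hat r-r}{Xu}.
\end{equation}
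Indeed, $e=\hat r-r$ satisfies $\eps-r=\Delta+e$, and $\ip{e}{X\hC_\lambda}\ge0$ by the projection property. Thus
\[
\|\eps-r\|^2\ge\|\Delta\|^2+\|e\|^2+2\ip{e}{X(u-\theta)}-2\ip{e}{Xu},
\]
and the two middle terms sum to at least $-\|X(u-\theta)\|^2$.

For \eqref{eq:maina}, write $\tau_i=|\theta_i|$. We may assume $v_i<\infty$ whenever $B_{\lambda_i}(a_i)\ne0$. For such $i$ there is $x_i^*$ with $\ip{x_j}{x_i^*}=1\{j=i\}$ and $\|x_i^*\|^2=v_i$. For each sign vector $s$, apply Lemma~\ref{lem:cert} to the rules $\eta_{\lambda_i}$ at $s\circ a$, with
\[
z=\sum_{i:\,B_{\lambda_i}(a_i)\ne0}s_iB_{\lambda_i}(a_i)\,x_i^* .
\]
The resulting $r$ lies in $K$ almost surely and has $\E\ip{x_i}{r}=s_iB_{\lambda_i}(a_i)$.

Since $B_\lambda$ is nondecreasing and $1$-Lipschitz, $0\le\delta_i\le\tau_i$. Use \eqref{eq:basic} at the signal $s\circ\tau$ with $u=s\circ(\tau-\delta)$, and average over $\eps$ and $s$. The first term averages to $\sum_i\delta_i^2$. The second averages to at most $\sum_i\cR_{\lambda_i}(a_i,v_i)$. By Lemma~\ref{lem:rearr}, the third averages to at most $2\sum_i(\tau_i-\delta_i)\delta_i$. This proves \eqref{eq:maina}, and $a=\tau$ gives \eqref{eq:main}.

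For \eqref{eq:fixed}, apply Lemma~\ref{lem:cert} with $a=0$ and $z=X\Sigma q$. Take $\psi_i\equiv q_i$ for $i\in S$ and $\psi_i=\psi_{\lambda_i}$ otherwise. Then $r\in K$ and $\ip{x_i}{r}=q_i$ on $S$, so the last term of \eqref{eq:basic} is nonpositive.
\end{proof}

\section{Proofs of the comparison results}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
The loss is $e^\top C^{-1}e$, where $e_i=\eta_i(\mu_i+\xi_i)-\mu_i$ and $\xi\sim N(0,C)$. Let $\alpha_{k,i}$ be the $k$th coefficient of $\eta_i(\mu_i+\cdot)$ in the orthonormal Hermite basis. Then
\[
R(\hM_\eta,\theta)=B^\top C^{-1}B+\sum_{k\ge1}\alpha_k^\top(C^{-1}\circ C^{\circ k})\alpha_k,\qquad
V_{\eta_i}(\mu_i)=\sum_{k\ge1}\alpha_{k,i}^2 .
\]
Fiedler's inequality \cite{Fie} states that $Q=C^{-1}\circ C-I\succeq0$ for positive definite $C$. For $k\ge2$, Schur's product theorem shows that $C^{\circ(k-1)}$ has smallest eigenvalue $\kappa_k>0$, and that
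\[
C^{-1}\circ C^{\circ k}-I=Q\circ C^{\circ(k-1)}\succeq\kappa_k\diag(v_i-1).
\]
So \eqref{eq:lower} holds with the additional term
\begin{equation}\label{eq:gap}
\sum_i(v_i-1)\sum_{k\ge2}\kappa_k\alpha_{k,i}^2
\end{equation}
on the right, which gives strictness. For odd rules, $V_\eta$ is even and $B_\eta$ is odd. The sign average of $B^\top C^{-1}B$ is then $\sum_iv_iB_i^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
(a) Combine \eqref{eq:main}, \eqref{eq:DJ} and Proposition~\ref{prop:lower}, and note that $\cR_\lambda(\mu,v)\to1+v\lambda^2$ as $\mu\to\infty$. The term of \eqref{eq:gap} belonging to $i\notin S$ does not depend on $\theta$, so strictness survives the limit.

(b) By \eqref{eq:maina} and Proposition~\ref{prop:lower} it suffices to compare one coordinate. Drop the index, and let $\tau=|\theta|$, $\mu=\tau/\sqrt v$ and $L=\cR_\lambda(\mu,v)$. With $a=\mu$, we must show that $2\tau\delta-\delta^2\le3L$. This is trivial for $\lambda=0$, so let $\lambda>0$.

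The function $p(x)=B_\lambda'(x)=\Pp(|x+N|\le\lambda)$ is even and log-concave, with $\int_0^\infty p=\lambda$. Write $p_*=p(\mu)$. We have $B_\lambda(\mu)\ge\mu p_*$ and $V_\lambda(\mu)\ge\{\E N\eta_\lambda(\mu+N)\}^2=(1-p_*)^2$. Hence
\[
L\ge(1-p_*)^2+\tau^2p_*^2,\qquad \delta=\int_\mu^\tau p\le\tau p_* .
\]
If $p_*\ge1/2$, then $2\tau\delta-\delta^2\le\tau^2(2p_*-p_*^2)\le3\tau^2p_*^2\le3L$.

If $p_*<1/2$, we claim that $\int_\mu^\infty p\le\frac32p_*$. By log-concavity the ratio $\int_x^\infty p/p(x)$ is nonincreasing in $x$. Let $z_0<0.675$ be the median of $|N|$. If $\lambda\le z_0$, the ratio at $0$ is $\lambda/\Pp(|N|\le\lambda)\le2z_0<3/2$. If $\lambda>z_0$, then $p(\lambda-z_0)\ge1/2\ge p(\lambda)$. So $p(x_0)=1/2$ for some $x_0\in[\lambda-z_0,\lambda]$, and $x_0\le\mu$. Moreover,
\[
\int_{x_0}^\infty p\le\frac{z_0}2+\int_0^\infty\Pp(N>x)\,dx=\frac{z_0}2+\frac1{\sqrt{2\pi}}<\frac34 .
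\]
This proves the claim. Consequently $2\tau\delta\le3\tau p_*\le3(\frac14+\tau^2p_*^2)\le3L$.

For the second factor, let $\lambda\ge1$ and $\kappa=1-0.4/\lambda$. We have $B_\lambda(\lambda)\ge\lambda-\E N_+\ge\kappa\lambda$, so concavity and monotonicity give $B_\lambda(\mu)\ge\kappa\min(\mu,\lambda)$. Differentiating $\cR_\lambda(x,1)=\E\{N-\psi_\lambda(x+N)\}^2$ gives $2xp(x)$. Thus $V_\lambda'(x)=2\{x-B_\lambda(x)\}p(x)\ge0$ for $x\ge0$, and $V_\lambda(\mu)\ge r_0(\lambda)$. If $\mu\le\lambda$, it follows that $r_0(\lambda)+\tau^2\le\kappa^{-2}L$. If $\mu>\lambda$, then $1+v\lambda^2\le(1+\lambda^{-2})\kappa^{-2}L$. Now use \eqref{eq:DJ}, noting that this factor decreases in $\lambda$.

(c) For $x\ge0$ we have $\psi(x)=\min(x,tx^{1-c})$. This is nondecreasing and is at least $x/2$ on $[0,\lambda]$, so $\psi\ge\psi_\lambda/2$ on $[0,\infty)$. For $\mu\ge0$, the density of $\mu+N$ at $x>0$ is at least its density at $-x$. By oddness, $B_\eta(\mu)\ge B_\lambda(\mu)/2\ge0$.

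Next, $\eta'\ge1/2$ on $\{|x|>\lambda\}$ and $\eta'\ge0$ almost everywhere, so $\eta-\eta_\lambda/2$ is nondecreasing. Nondecreasing functions of one variable have nonnegative covariance, and hence $V_\eta\ge V_\lambda/4$. Therefore $\cR_\lambda\le4\cR_\eta$. The proof of (b) showed that $\bar R(\hC_\lambda,\theta)\le4\sum_i\cR_{\lambda_i}(\mu_i,v_i)$, and Proposition~\ref{prop:lower} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
Both estimators and the loss split over blocks. We have $d^{-1}I\preceq\Omega\preceq2I$, and all $v_i$ equal some $v\in[d/2,d]$.

(a) For $\hM_\lambda$, the null blocks contribute at most $2dv\,r_0(\lambda)\le2$. As $M\to\infty$, the risk of the first block tends to $2+2v\lambda^2/d\le2+8\log d$.

For $b=\hC_\rho$, take $M\ge3d$. Put $\Delta=X(b-\theta)$ and $g_i=\ip{x_i}{\eps-\Delta}\in\partial\rho(b_i)$. A coordinate error of at least $M/2$ gives its block a loss of at least $2d$.

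Suppose first that all subgradients of $\rho$ at points above $M/2$ are at least $1$. Then either the first block has such an error, or $g_1-g_2\ge2$. Since $\|x_1-x_2\|^2=2/d$, in both cases $\|\Delta\|^2\ge2d$ on the event $\ip{x_1-x_2}{\eps}\le0$. The risk is then at least $d$.

Otherwise, all subgradients on $[-M/2,M/2]$ lie in $[-1,1]$. A null block containing index $i$ then has loss at least $1$ on the event $|\ip{x_i}{\eps}|\ge2$. The risk is at least $0.045(d/2-1)\ge d/100$.

(b) Apply \eqref{eq:basic} in the plane of the first block, with $u=\theta$ and $r=\sgn(\theta_1)\lambda x_1$. It bounds the risk of that block by $2+\lambda^2$. By \eqref{eq:DJ} the other blocks contribute at most $d\,r_0(\lambda)\le1$.

For $\hM_\eta$, take $M\ge6\sqrt d$, so that $\mu_1\ge6$. If $\psi(3)\ge1$, then $B_\eta(\mu_1)\ge\Pp(N\ge-3)-\Pp(N\ge9)\ge1/2$. Otherwise $V_\eta(0)\ge\Pp(2\le|N|\le3)>0.04$. Proposition~\ref{prop:lower} gives $\bar R\ge\min\{d/8,\,0.04(d-1)\}$.
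\end{proof}

\section{Proof of Theorem~\ref{thm:transfer}}

We use the fact that every monotone subset of $\R^2$ lies in the graph of the subdifferential of a closed proper convex function \cite[Section 24]{Roc}.

\paragraph*{Construction of the penalty}
Let $Y_i=\theta_i+\ip{x_i}{\eps}$ and $m_i(Y_i)=\E[\theta_i\mid Y_i]$. The function $m_i$ is nondecreasing, since its derivative is a posterior variance. Let $\mathcal K$ be the set of square integrable estimators $b=b(y)$ with $b_i\cx m_i(Y_i)$ for all $i$. This set is closed and convex. Independence gives $\E[\theta_i\mid y,\theta_{-i}]=m_i(Y_i)$, so $\bar\theta=\E[\theta\mid y]$ lies in $\mathcal K$.

Let $\hat b$ minimize $\E\|y-Xb\|^2$ over $\mathcal K$, and put $\hat g=X^\top(y-X\hat b)$. Then
\begin{equation}\label{eq:vi}
\E\ip{\hat g}{b-\hat b}\le0\qquad\text{for all }b\in\mathcal K .
\end{equation}
Using auxiliary randomness, take $b'$ with the law of $\hat b_i$ and comonotone with $\hat g_i$. Replacing $\hat b_i$ by $\E[b'\mid y]$ keeps us in $\mathcal K$, so \eqref{eq:vi} gives $\E\hat g_ib'\le\E\hat g_i\hat b_i$. Thus $(\hat b_i,\hat g_i)$ has the maximal covariance for its marginals. By Hoeffding's covariance identity it is comonotone.

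Hence $\hat g_i\in\partial\rho_i(\hat b_i)$ almost surely, for some closed proper convex $\rho_i$. These are the optimality conditions of \eqref{eq:pls}, whose solution is unique. So $\hat b=\hC_\rho$ almost surely.

\paragraph*{Risk bound}
Put $\Delta=X(\hat b-\theta)$. Since $\hat g$ is a function of $y$, \eqref{eq:vi} gives
$\E\ip{\eps-\Delta}{\Delta}=\E\ip{\hat g}{\hat b-\bar\theta}\ge0$. Therefore
\begin{equation}\label{eq:pyth}
\E\|\Delta\|^2\le\E\bigl[2\ip{\eps}{\Delta}-\|\Delta\|^2\bigr].
\end{equation}
Let the $\psi_i$ be nondecreasing, and assume first that $\E\psi_i(Y_i)=0$. The set $\{(m_i(x),\psi_i(x)):x\in\R\}$ is monotone. So there are conjugate closed proper convex functions $f_i,f_i^*$ with
\[
f_i(m_i(x))+f_i^*(\psi_i(x))=m_i(x)\psi_i(x).
\]
At $x=Y_i$ both terms on the left are integrable, because both have affine minorants and their sum is integrable.

Fix $\theta$ and let $B=(B_{\eta_i}(\theta_i))_i$. Take $r$ from Lemma~\ref{lem:cert} with $a=\theta$ and $z=X\Sigma B$. By Fenchel's inequality,
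\[
2\ip{\eps}{\Delta}-\|\Delta\|^2\le\|\eps-r\|^2+2\ip{r}{\Delta}
\le\|\eps-r\|^2+2\sum_i\bigl\{f_i(\hat b_i)+f_i^*(\ip{x_i}{r})-\theta_i\ip{x_i}{r}\bigr\}.
\]
The conditional mean of the left side given $\theta$ is therefore at most
\[
\sum_iV_{\eta_i}(\theta_i)+B^\top\Sigma B+2\sum_i\E_\theta\bigl[f_i(\hat b_i)+f_i^*(\psi_i(Y_i))-\theta_i\psi_i(Y_i)\bigr].
\]
This expression no longer involves $r$, and we integrate it over $\theta$. Since $\hat b_i\cx m_i(Y_i)$, each term of the last sum has mean at most $\E[(m_i(Y_i)-\theta_i)\psi_i(Y_i)]=0$. The $B_i$ are independent and centered, so \eqref{eq:pyth} gives
\begin{equation}\label{eq:final}
\E R(\hC_\rho,\theta)\le\sum_i\bigl\{\E V_{\eta_i}(\theta_i)+v_i\Var B_{\eta_i}(\theta_i)\bigr\}.
\end{equation}
The right side is unchanged when constants are added to the $\psi_i$, so \eqref{eq:final} holds without the centering assumption. It is at most $\sum_i\E\,\cR_{\eta_i}(\theta_i,v_i)$. By \eqref{eq:lower} and independence, it is also at most $\E R(\hM_\eta,\theta^+)$. \qed

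\end{document}
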